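\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cnt}{\overset{\leftharpoonup}{\#}}
\newcommand{\TL}{\mathsf{TL}[\cnt]}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\MOD}{\mathsf{MOD}}
\newcommand{\TLpos}{\mathsf{TL}[\cnt,\Y,\MOD]}
\newcommand{\CRASP}{\textsf{C-RASP}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\bos}{\texttt{<BOS>}}
\newcommand{\hh}{\mathbf{h}}
\DeclareMathOperator{\round}{round}
\DeclareMathOperator{\pad}{pad}

\title{One Block per Layer:\\ A Short Proof of the C-RASP Depth Hierarchy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yang, Cadilhac, and Chiang showed that \CRASP{} programs, and the fixed-precision transformers equivalent to them, need depth $k+1$ to recognize strings made of $k+1$ alternating blocks of $a$'s and $b$'s. Why should each block cost exactly one layer? We explain this with a short proof of their theorem. First, we observe that a long run of one letter forces every counter either to diverge or to stop moving. Second, we note that an innermost counter which stops on both letters is trivial, so every run after the first removes a level of counting. The lower bound consists of a single lemma, proved by induction on formulas and applied $k+1$ times. It needs no geometry, no extension of the logic, and no numerical estimates. Finally, we derive the known consequences for transformers, with and without position encodings, and for next-token prediction.
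\end{abstract}

\section{Introduction}

For at least one kind of transformer, every added layer provably adds expressive power. \citet{ycc} considered transformers that round to fixed precision outside of the sums in attention. They matched these, depth for depth, with the temporal logic $\TL$, and hence with the programming language \CRASP{} \citep{yc}. They then proved that the language $L_{k+1}=a^+b^+a^+\cdots$ with $k+1$ blocks can be defined at depth $k+1$ and no lower. Defining it is easy, and the work is all in the lower bound. How much machinery does that bound need?

We show that \textbf{one operation on formulas is enough}. For a formula $\phi$ and a letter $\sigma$, the \emph{derivative} $\partial_\sigma\phi$ is a formula that behaves as $\phi$ does after a very long run of $\sigma$'s. If derivatives by $a$ and $b$ are taken in alternation, then \textbf{each one after the first lowers the depth}. A formula that is too shallow therefore reaches depth $0$ while its language is still nontrivial (Figure~\ref{fig:overview}).

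\begin{figure}[h]
\[
\begin{array}{lccccccc}
\text{formula} & \phi_0 & \xrightarrow{\ \partial_a\ } & \phi_1 & \xrightarrow{\ \partial_b\ } & \phi_2 & \xrightarrow{\ \partial_a\ } & \phi_3\\[3pt]
\text{depth at most} & 2 && 2 && 1 && 0\\[3pt]
\text{language} & a^+b^+a^+ && a^*b^+a^+ && b^*a^+ && a^+
\end{array}
\]
\caption{A depth-$2$ formula for $L_3$ would yield a depth-$0$ formula for $a^+$. There is none, because depth~$0$ cannot tell $a$ from $ba$.}
\label{fig:overview}
\end{figure}

Three earlier arguments are close to ours. The proof of \citet{ycc}, the only previous proof of this theorem that we know, builds on \citet{krebs} and \citet{bkr}. It fixes a prefix and a suffix as functions of the letter counts of the input, and adds ``Parikh numerical predicates'' to the logic to describe them. It then uses three lemmas: one finds rectangles that avoid a set of lines, one reduces depth inside such rectangles, and one shows that depth $1$ is commutative. From these works we keep the general plan of restricting the input in order to lower the depth.
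\citet{huang} showed that every \CRASP{} program is eventually constant on the strings $a^n$. Our lemma extends their induction to strings $a^nw$.
\citet{algebraic}, in deciding which regular languages belong to \CRASP{}, remove factors from a wreath product according to whether a counter is bounded or unbounded. Our case distinction is of the same kind, and we borrow their word \emph{balanced}.

What we add is that the derivative, a limiting form of that of \citet{brz}, stays inside the logic and leaves its result ready to lose a level at the next step. The two proofs of the hierarchy compare as follows:
\begin{center}
\begin{tabular}{@{}l|ll@{}}
 & \citet{ycc} & this paper\\
\midrule
restriction & families of prefixes and suffixes & prepend a run of one letter\\
logic & $\TL$ with numerical predicates & $\TL$\\
main step & find rectangles avoiding lines & take the sign of an integer\\
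last step & depth $1$ is commutative & depth $0$ sees one letter
\end{tabular}
\end{center}
The new proof is in Section~\ref{sec:hierarchy}. The other results are due to \citet{ycc}; we reprove them so that nothing rests on a citation.

\section{Preliminaries}

Let $\Sigma$ be a finite alphabet and $\Sigma^+$ the set of nonempty strings over it. A string $w=w_1\cdots w_n$ has the nonempty prefixes $w[1:i]=w_1\cdots w_i$ for $1\le i\le n$. We identify a letter with the string of length one.

\subsection{Temporal logic with counting}

\begin{definition}
The formulas $\phi$ and terms $t$ of $\TL$ are given by
\begin{align*}
\phi &::= \top \mid Q_\sigma \mid \lnot\phi_1 \mid \phi_1\land\phi_2 \mid t\ge C && \sigma\in\Sigma,\ C\in\mathbb{Z}\\
t &::= \lambda_1\cnt[\phi_1]+\dots+\lambda_m\cnt[\phi_m] && m\ge1,\ \lambda_1,\dots,\lambda_m\in\mathbb{Z}.
\end{align*}
They are evaluated on strings $w\in\Sigma^+$. We have $w\models Q_\sigma$ iff $w$ ends in $\sigma$. The value of $\cnt[\phi]$ on $w$ is the number of nonempty prefixes of $w$ that satisfy $\phi$. Arithmetic and connectives have their usual meaning, and $t(w)$ denotes the value of $t$ on $w$. A formula $\phi$ \emph{defines} the language $\{w\in\Sigma^+\mid w\models\phi\}$.
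\end{definition}

We call $t\ge C$ a \emph{comparison} and write $\bot$ for $\lnot\top$. The \emph{depth} of a formula is its nesting depth of $\cnt$, and $\TL_k$ is the set of formulas of depth at most $k$. \citet{ycc} write comparisons as $t_1<t_2$, with terms built from $\cnt$, $+$, and $1$; rearranging terms converts either syntax to the other without increasing depth. Their $w,i\models\phi$ is our $w[1:i]\models\phi$.

A depth-$0$ formula depends only on the last letter. Therefore, in a comparison $t\ge C$ of depth $1$,
\begin{equation}\label{eq:additive}
t(w_1\cdots w_n)=t(w_1)+\dots+t(w_n).
\end{equation}

\subsection{Alternating blocks}

Let $\sigma_j=a$ for odd $j$ and $\sigma_j=b$ for even $j$. For $k\ge1$, let
\[ L_k=\sigma_1^+\sigma_2^+\cdots\sigma_k^+. \]

\begin{lemma}[cf.\ Lemmas 2.8--2.9 of \citealp{ycc}]\label{lem:upper}
Over $\{a,b\}$, the language $L_k$ is definable in $\TL_k$.
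\end{lemma}
\begin{proof}
Put $S_\epsilon=\top$ and $S_{x\sigma}=(\cnt[S_x\land Q_\sigma]\ge1)$. The formula $S_x$ has depth $|x|$, and if adjacent letters of $x$ are distinct, it says that $x$ is a subsequence of the input. A string lies in $L_k$ iff it has the subsequence $\sigma_1\cdots\sigma_k$ but not $\sigma_2\cdots\sigma_{k+1}$. So $S_{\sigma_1\cdots\sigma_k}\land\lnot S_{\sigma_2\cdots\sigma_{k+1}}$ defines $L_k$.
\end{proof}

\section{Transformer Equivalence}

The following theorem carries results about formulas over to transformers. It plays no part in the proof of the hierarchy for $\TL$.

\begin{theorem}[Theorem 3.1 of \citealp{ycc}]\label{thm:equiv}
The languages $L\subseteq\Sigma^+$ recognized by fixed-precision transformers of depth $k$ are exactly those definable in $\TL_k$.
\end{theorem}
\begin{proof}
Appendix~\ref{app:equiv} defines the model and gives both translations.
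\end{proof}

\section{Depth Hierarchy}\label{sec:hierarchy}

We now fix $\Sigma=\{a,b\}$.

\subsection{Intuition and example}

Take the depth-$2$ formula
\[ \cnt\bigl[(\cnt[Q_a]-\cnt[Q_b]\ge3)\land(\cnt[Q_b]\le5)\bigr]-\cnt[Q_a]\ge0, \]
and suppose the input begins with a run of $a$'s far longer than what follows. The term $\cnt[Q_a]-\cnt[Q_b]$ grows too large for the rest of the input to bring it back, so its comparison stays true. The other two terms stop moving: $\cnt[Q_b]$ at $0$, and the outer term at $-2$. On the rest of the input, the formula therefore acts like
\[ \cnt\bigl[\cnt[Q_b]\le5\bigr]-\cnt[Q_a]\ge2. \]
The depth is still $2$. But the inner comparison survived only because it ignores $a$'s, and it cannot ignore $b$'s as well without being trivial. Indeed, a long run of $b$'s makes it false for good, while the outer term stops at $5$. What remains is $\cnt[Q_a]\le3$, of depth $1$. A further run of $a$'s turns this into $\bot$.

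\subsection{Derivative lemma}

\begin{definition}
For $\sigma\in\Sigma$, a formula is \emph{$\sigma$-balanced} if every comparison $t\ge C$ occurring in it has $t(\sigma)=0$.
\end{definition}

\begin{lemma}[Derivative Lemma]\label{lem:derivative}
For every $\phi\in\TL_k$ and $\sigma\in\Sigma$, there is a $\sigma$-balanced formula $\partial_\sigma\phi\in\TL_k$ such that, for each $w\in\Sigma^+$,
\begin{equation}\label{eq:derivative}
\sigma^nw\models\phi\iff w\models\partial_\sigma\phi\qquad\text{for all large enough $n$ (depending on $w$).}
\end{equation}
If $k\ge1$ and $\phi$ is $\tau$-balanced, where $\tau$ is the other letter, then $\partial_\sigma\phi$ can be taken in $\TL_{k-1}$.
\end{lemma}

\begin{proof}
We construct $\partial_\sigma\phi$ by induction on $\phi$. Let $\partial_\sigma$ fix $\top$, $Q_a$, and $Q_b$, and commute with $\lnot$ and $\land$. For a comparison $t\ge C$ with $t=\sum_r\lambda_r\cnt[\psi_r]$, put $t'=\sum_r\lambda_r\cnt[\partial_\sigma\psi_r]$. The induction hypothesis, applied to each $\psi_r$ and each of the finitely many nonempty prefixes of $w$, gives
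\begin{equation}\label{eq:split}
t(\sigma^nw)=t(\sigma^n)+t'(w)\qquad\text{for all large enough $n$.}
\end{equation}
Taking $w=\sigma$, we see that the sequence $t(\sigma^n)$ eventually moves in steps of $t'(\sigma)$. According to the sign of $t'(\sigma)$, it tends to $+\infty$, tends to $-\infty$, or is eventually equal to some integer $D$. Define
\[
\partial_\sigma(t\ge C)=\begin{cases}
\top & \text{if } t'(\sigma)>0\\
\bot & \text{if } t'(\sigma)<0\\
t'\ge C-D & \text{if } t'(\sigma)=0.
\end{cases}
\]
In each case, \eqref{eq:derivative} follows from \eqref{eq:split}, and the depth does not increase. The result is $\sigma$-balanced because a comparison is kept only when $t'(\sigma)=0$.

Now let $\phi$ be $\tau$-balanced, and consider a depth-$1$ comparison $t\ge C$ in $\phi$. Here $t'=t$, since $\partial_\sigma$ fixes depth-$0$ formulas. If this comparison is kept, then $t(\sigma)=t(\tau)=0$, so $t$ is identically zero by \eqref{eq:additive}, and we may write the equivalent $\top$ or $\bot$ in place of $t'\ge C-D$. Thus all innermost comparisons of $\phi$ disappear, which leaves depth at most $k-1$.
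\end{proof}

\subsection{Non-definability results}

\begin{theorem}[cf.\ Theorem 4.10 of \citealp{ycc}]\label{thm:main}
For every $k\ge0$, some formula of $\TL_{k+1}$ defines $L_{k+1}$, and no formula of $\TL_k$ does. In fact, every $\phi\in\TL_k$ has the same truth value on some string of $L_{k+1}$ and some string of $L_{k+3}$.
\end{theorem}

\begin{proof}
Definability is Lemma~\ref{lem:upper}. As $L_{k+1}$ and $L_{k+3}$ are disjoint, it remains to prove the last sentence.

Let $\phi_0=\phi$ and $\phi_j=\partial_{\sigma_j}\phi_{j-1}$ for $j=1,\dots,k+1$. For $j\ge2$, the formula $\phi_{j-1}$ is $\sigma_{j-1}$-balanced and $\sigma_{j-1}\ne\sigma_j$, so by Lemma~\ref{lem:derivative} each of these $k$ steps lowers the depth bound by one. Hence $\phi_{k+1}$ has depth $0$. It therefore agrees on $w=\sigma_{k+1}$ and $w'=\sigma_{k+2}\sigma_{k+3}$, which end in the same letter.

Whenever $\phi_j$ agrees on two nonempty strings $v$ and $v'$, \eqref{eq:derivative} gives an $n\ge1$ such that $\phi_{j-1}$ agrees on $\sigma_j^nv$ and $\sigma_j^nv'$. Applying this for $j=k+1,\dots,1$, we obtain $u=\sigma_1^{n_1}\cdots\sigma_{k+1}^{n_{k+1}}$, with all $n_j\ge1$, such that $\phi$ agrees on $uw\in L_{k+1}$ and $uw'\in L_{k+3}$.
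\end{proof}

By Theorem~\ref{thm:equiv}, the same separation holds for transformers.

\begin{corollary}[Theorem 4.11 of \citealp{ycc}]
The least depth of a fixed-precision transformer recognizing $L_{k+1}$ is $k+1$.
\end{corollary}

For position encodings, let $E_k$ consist of the strings over $\{a,b,e\}$ that lie in $L_k$ once all $e$'s are deleted. Following \citet{ycc}, we assume that sinusoidal and rotary encodings are periodic.

\begin{corollary}[Theorem 4.12 of \citealp{ycc}]\label{cor:pe}
The least depth of a fixed-precision transformer recognizing $E_{k+1}$ is $k+1$, even if it is allowed to use sinusoidal encodings, RoPE, or ALiBi.
\end{corollary}
\begin{proof}
Appendix~\ref{app:pe} reduces this to Theorem~\ref{thm:main}.
\end{proof}

\section{Next-Token Prediction}

The experiments of \citet{ycc} use a variant of recognition. A formula \emph{solves next-token prediction} for $L_k$ if, among the nonempty prefixes of strings in $L_k$, it is satisfied by exactly those that belong to $L_k$. Theorem~\ref{thm:main} covers this variant directly.

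\begin{corollary}[Corollary 5.2 of \citealp{ycc}]
The least depth of a formula solving next-token prediction for $L_{k+3}$ is $k+1$.
\end{corollary}
\begin{proof}
The prefixes in question form $L_1\cup\dots\cup L_{k+3}$. A solution is false on $L_{k+1}$ and true on $L_{k+3}$, so its depth exceeds $k$ by Theorem~\ref{thm:main}. Conversely, among these prefixes, $S_{\sigma_2\cdots\sigma_{k+2}}$ selects $L_{k+2}\cup L_{k+3}$, so $S_{\sigma_2\cdots\sigma_{k+2}}\land Q_{\sigma_{k+3}}$ is a solution of depth $k+1$.
\end{proof}

\section{Limitations}

Equation~\eqref{eq:split} depends on the truth values inside $\sigma^n$ being unaffected by what follows. Our argument is therefore specific to past counting, which is the case corresponding to future-masked transformers. It does not address the separate hierarchy for two-directional counting in Appendix~D of \citet{ycc}. The statements about transformers concern their fixed-precision model, and not transformers over the real numbers.

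\section{Conclusion}

The depth hierarchy for $\TL$, \CRASP{}, and fixed-precision transformers comes down to two facts. A long run of one letter eliminates every comparison whose term keeps moving on that letter, and an innermost term that moves on neither letter is zero. It would be interesting to find an equally direct account for counting in both directions.

\appendix

\section{Transformer Equivalence}\label{app:equiv}

The model is that of \citet{ycc}. The translations follow theirs and those of \citet{yc}, except that we track whole vectors instead of individual bits.

\subsection{Transformers}

Fix a precision $\F=\{m2^{-s}\mid m\in\mathbb{Z},\ -2^{p-1}\le m<2^{p-1}\}$. Let $\round(x)$ be the largest element of $\F$ not exceeding $x$, or $\min\F$ if there is none. Vectors are rounded coordinatewise.

A \emph{fixed-precision transformer} of depth $k$ reads $\bos\cdot w$, with $\bos$ at position $0$, and keeps a vector $\hh_i\in\F^d$ at each position $i$. Initially $\hh_i$ is a function of the symbol at $i$. Each of the $k$ layers has its own functions $W_{\mathrm Q},W_{\mathrm K},W_{\mathrm V},f$ with values in $\F^d$. It computes scores $\mathbf{s}_{ij}=W_{\mathrm Q}(\hh_i)\cdot W_{\mathrm K}(\hh_j)$ and the exact sums
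\[
A_i=\sum_{j=0}^{i}\round\bigl(\exp(\mathbf{s}_{ij})\,W_{\mathrm V}(\hh_j)\bigr),
\qquad
B_i=\sum_{j=0}^{i}\round\bigl(\exp(\mathbf{s}_{ij})\bigr).
\]
If $B_i=0$, it falls back to $A_i=\sum_{j=0}^iW_{\mathrm V}(\hh_j)$ and $B_i=\sum_{j=0}^i1$. It then replaces every $\hh_i$ by
\[ f\bigl(\round(A_i/B_i)+\hh_i\bigr). \]
The transformer accepts if an output function of the final $\hh_{|w|}$ is positive. It \emph{recognizes} the set of $w$ for which it accepts $\bos\cdot w$.

\subsection{Proof of Theorem~\ref{thm:equiv}}\label{app:equivproof}

\paragraph{From transformers to formulas.}
By induction on $\ell$, we find for each $\mathbf{g}\in\F^d$ a formula $\psi^\ell_{\mathbf g}\in\TL_\ell$ that holds on $w[1:i]$ iff $\hh_i=\mathbf g$ after $\ell$ layers. For $\ell=0$, a disjunction of predicates $Q_\sigma$ will do.

In layer $\ell+1$, split into cases according to the incoming value of $\hh_i$, using the formulas $\psi^\ell_{\mathbf g}$. Within a case, the $j$-th summand of each sum above depends only on $\hh_j$, and $\hh_0$ does not depend on $w$. So each coordinate of each sum, including the fallback sums, has the form
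\[ \gamma+\sum_{\mathbf g\in\F^d}\lambda_{\mathbf g}\cnt[\psi^\ell_{\mathbf g}] \]
with rational coefficients. The test $B_i>0$ decides which sums are used. Coordinate $c$ of $\round(A_i/B_i)$ is then determined by the tests $A_{i,c}-xB_i\ge0$ for $x\in\F$. After clearing denominators, all these tests are comparisons of depth at most $\ell+1$. The case and the outcomes of the finitely many tests determine the new $\hh_i$, so a Boolean combination gives $\psi^{\ell+1}_{\mathbf g}$. Acceptance is a disjunction of formulas $\psi^k_{\mathbf g}$.

\paragraph{From formulas to transformers.}
Given $\phi\in\TL_k$, use a coordinate $\hh[\bos]$ that is $1$ at position $0$ and $0$ elsewhere, and a coordinate $\hh[\chi]$ for each subformula $\chi$. After $\ell$ layers, $\hh_i[\chi]$ will be $1$ if $i\ge1$, $\chi$ has depth at most $\ell$, and $w[1:i]\models\chi$; otherwise it will be $0$. The initial embedding achieves this for $\ell=0$.

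In layer $\ell$, let all queries and keys be zero. For each comparison $\chi=(t\ge C)$ of depth $\ell$, with $t=\sum_r\lambda_r\cnt[\psi_r]$, let
\[ W_{\mathrm V}(\hh)[\chi]=\sum_r\lambda_r\hh[\psi_r]-C\,\hh[\bos] \]
on $0/1$ vectors $\hh$, and let the other coordinates of $W_{\mathrm V}$ be zero. Choose $\F$ to contain $1$ and all these integers. At a position $i\ge1$, coordinate $\chi$ of the argument of $f$ is
\[ \round\left(\frac{t(w[1:i])-C}{i+1}\right), \]
which is nonnegative iff $w[1:i]\models\chi$. The other coordinates arrive unchanged. So $f$ can read these signs and evaluate all subformulas of depth $\ell$, writing $0$ for them at position $0$. The output is the coordinate $\hh[\phi]$. \qed

\section{Position Encodings}\label{app:pe}

We use the padding method of \citet{huang} and \citet[Appendix~F]{ycc}. The logic $\TLpos$ has two further kinds of formula, neither of which adds depth. For $w$ of length $n$, we have $w\models\MOD^r_m$ iff $n\equiv r\pmod m$, and $w\models\Y\phi$ iff $n>1$ and $w[1:n-1]\models\phi$.

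\subsection{From encodings to formulas}

A sinusoidal encoding \citep{vaswani} adds a position-dependent vector to the initial $\hh_i$. RoPE \citep{rope} multiplies queries and keys by position-dependent matrices. By assumption, these vectors and matrices have some period $M$. ALiBi \citep{alibi} subtracts $\alpha(i-j)$ from $\mathbf{s}_{ij}$, for a constant $\alpha\ge0$.

\begin{lemma}\label{lem:pe}
If a depth-$k$ fixed-precision transformer with one of these encodings recognizes $L\subseteq\Sigma^+$, then $L$ is definable in $\TLpos_k$.
\end{lemma}
\begin{proof}
There are $M,\Delta\ge1$ such that the $j$-th summands of $A_i$ and $B_i$ depend only on $\hh_i$, $\hh_j$, the residues of $i$ and $j$ modulo $M$, and $\min(i-j,\Delta)$. This needs checking only for ALiBi with $\alpha>0$. There, once $i-j$ is large, every number being rounded in these sums has absolute value below $2^{-s}$. Its rounding then depends only on its sign, which does not depend on $i-j$.

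Now repeat the first half of Appendix~\ref{app:equivproof}, using $\MOD$ for the initial vectors. In each layer, split into cases according to $i\bmod M$, $\min(i,\Delta)$, and the vectors $\hh_j$ with $i-j<\Delta$. These finitely many cases are described by the formulas $\MOD^r_M$, $\Y^c\top$, and $\Y^c\psi^\ell_{\mathbf g}$ for $0\le c<\Delta$. Within a case, evaluate each sum as if every $j$ were at distance at least $\Delta$ from $i$. The result is a constant plus a linear combination of the terms $\cnt[\psi^\ell_{\mathbf g}\land\MOD^r_M]$. The error comes from the positions with $i-j<\Delta$, so it is fixed by the case and can be absorbed into the constant. The remaining steps are unchanged.
\end{proof}

\subsection{Padding}

\begin{lemma}\label{lem:pad}
For every $\phi\in\TLpos_k$ over $\{a,b,e\}$, there are $M\ge1$ and $\phi'\in\TL_k$ over $\{a,b\}$ such that, for all $w=w_1\cdots w_n\in\{a,b\}^+$,
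\[ w\models\phi'\iff\pad(w)\models\phi,\qquad\text{where }\pad(w)=e^M\,w_1e^{M-1}\cdots w_ne^{M-1}. \]
\end{lemma}
\begin{proof}
Let $y(\psi)$ be the nesting depth of $\Y$ in $\psi$. Choose $M>y(\phi)$ divisible by every modulus in $\phi$, and let $\pad_z(w)$ be the prefix of $\pad(w)$ of length $Mn+z$. For each subformula $\psi$ and each integer $z$ with $y(\psi)+2-M\le z\le M$, we construct a formula $\psi_z$ of $\TL$, no deeper than $\psi$, such that
\[ w\models\psi_z\iff\pad_z(w)\models\psi. \]
The range of $z$ always includes $1,\dots,M$, and $\phi'=\phi_M$ is the formula we want.

For $z$ in this range, $\pad_z(w)$ has length at least $2$ and congruent to $z$ modulo $M$. It ends in $w_n$ if $z=1$, and in $e$ otherwise. So every atomic formula becomes $Q_a$, $Q_b$, or a constant. Connectives are preserved, and $(\Y\psi)_z=\psi_{z-1}$.

For comparisons, note that the nonempty prefixes of $\pad(w)$ are those of $e^M$ and the strings $\pad_x(w[1:i])$ for $1\le x\le M$ and $1\le i\le n$. Discarding those longer than $Mn+z$ gives
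\[
\cnt[\psi](\pad_z(w))=\cnt[\psi](e^M)+\sum_{x=1}^{M}\cnt[\psi_x](w)-\bigl|\{x\mid z<x\le M,\ w\models\psi_x\}\bigr|.
\]
The first term on the right is a constant. So is the last, once we split into cases on the truth values of the finitely many $\psi_x$. Substituting for each count in a comparison yields a formula of $\TL$ of no greater depth.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:pe}}

Read over $\{a,b,e\}$, the formula for $L_{k+1}$ from Lemma~\ref{lem:upper} defines $E_{k+1}$. By Theorem~\ref{thm:equiv}, depth $k+1$ suffices, with no encoding needed. Suppose a transformer of depth at most $k$, with or without one of the encodings, recognized $E_{k+1}$. By Theorem~\ref{thm:equiv} or Lemma~\ref{lem:pe}, some $\phi\in\TLpos_k$ would define $E_{k+1}$. Since $\pad(w)\in E_{k+1}$ iff $w\in L_{k+1}$, Lemma~\ref{lem:pad} would give a formula of $\TL_k$ defining $L_{k+1}$, contrary to Theorem~\ref{thm:main}. \qed

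\end{document}
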